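# Sharp Lower Bounds for Exact Recovery From a Product of Two Vandermonde Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapetanović showed that almost every sum of $s$ exponentials of length $n$ can be recovered exactly from $3s$ generic samples of its Z-transform, at a cost independent of $n$. Already $2s+1$ generic samples determine the signal. We prove that $3s$ nevertheless cannot be lowered. For complex nodes and arbitrary distinct sample points there is a dichotomy: either one linear system recovers almost all signals, or the cost of exact recovery tends to infinity with $n$. This holds even when polynomial root finding, exponentials, logarithms and free precomputation are allowed. For $s\ge2$ nodes on the unit circle and generic Fourier magnitudes, the threshold for cost independent of $n$ is exactly $4s-1$. The earlier sufficient number was $8s-3$, although our cost at $4s-1$ is not claimed to be polynomial in $s$.

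We also quantify the difficulty below these thresholds. For fixed $s$ and $0\le k<s$, with $2s+k$ generic samples or $3s-1+k$ generic magnitudes, the least degree of a polynomial equation for the nodes is $\Theta(n^{s/(k+1)})$. The same order is a lower bound on the size of any regular matrix pencil, affine in the data, that has the nodes as eigenvalues.

## I. Introduction

Let $V(z)$ be the Vandermonde matrix with columns $(1,z_j,\dots,z_j^{n-1})^T$. The first problem of this work is to find the *nodes* $\theta\in\mathbb C^s$ and the amplitudes $g\in\mathbb C^s$ from

$$y=V(z)^TV(\theta)g,\qquad z\in\mathbb C^m. \tag{1}$$

Thus $y_j$ is the Z-transform of $x=V(\theta)g$ at the known point $z_j$. We call $(g,\theta)$ a *signal*. Throughout, *generic* means outside a set of measure zero.

When consecutive entries of $x$ are observed, Prony's method and the matrix pencil method [2] need $2s$ of them. Samples of the Z-transform at $n$th roots of unity lead to rational interpolation and Loewner pencils [3]. Kapetanović [1], extending earlier work on Fourier matrices, showed that $2s$ samples suffice when all $z_j^n$ are equal (*shifted harmonics*), and that $3s$ suffice for generic $z$. His algorithm takes $\mathrm{poly}(s)$ operations however large $n$ is. The lower bound recorded in [1] is $m\ge2s$.

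The second problem is the phase-less version. With $\mathbb T$ the unit circle, it reads

$$y=|V(z)^TV(\theta)g|^2,\qquad z\in\mathbb T^m,\quad \theta\in\mathbb T^s. \tag{2}$$

Here $g$ can be found only up to a global phase and up to its *dual*, with entries $\bar g_l\theta_l^{1-n}$. For $n\ge4s-1$, [1] achieves this with $8s-3$ generic samples and $\mathrm{poly}(s)$ operations.

Uniqueness cannot explain these numbers. For example, a standard dimension count shows that $2s+1$ generic samples determine almost every $x$ in (1). A matching lower bound must therefore be computational, and we know of no earlier bound of this kind for (1) or (2). The nearest result we know is that of Przybyłek and Siedlecki [4], who prove NP-completeness for phase-less polynomial interpolation over $\mathbb Q$ from too few points. That is a worst-case statement. The bounds below are unconditional and concern typical signals.

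### A. Contributions

A *program* is a list of instructions, each producing one complex number. That number is one of the following:

- a measurement or a constant;
- the sum or product of two earlier numbers;
- the conjugate, the exponential or a logarithm of an earlier number;
- a root of a nonzero polynomial of degree at most $d$ whose coefficients are earlier numbers.

A root costs $d$, and every other instruction costs 1. In particular, division and $n$th powers have constant cost.

An *algorithm* may depend arbitrarily on $n$ and $z$. It may also branch, round and consult tables for free. We require only that it has countably many computation paths, each of which is a program. Its cost is the largest cost of a path. This model contains the algorithms of [1] for (1) and (2).

Throughout, $c$ and $C$ denote positive constants depending only on $s$. Call a family of pairs $(n,z)$ *hard* if the following holds for every $T\ge2$: at most $T^{CT^2}$ lengths $n$ occur in a pair for which some algorithm of cost at most $T$ outputs a node on a non-null set of signals. In a hard family, the cost of finding even one node tends to infinity with $n$. It is at least $c\sqrt{\log n/\log\log n}$ for all $n$ outside a set of density zero.

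A *node equation* is a polynomial $P(y,t)$ such that, for almost all signals, $P(y,\cdot)$ is nonzero and vanishes at the nodes. Its coefficients may depend on $n$ and $z$. Let $d(n,z)$ be the least total degree of a node equation. Finally, put

$$r=\operatorname{rank}\big[\,1,\ z_j,\ \dots,\ z_j^{s-1},\ z_j^n,\ \dots,\ z_j^{n+s-1}\,\big]_{j=1}^m .$$

The main results are as follows.

1. For (1) with any $m\le n$ distinct sample points:

   a. If $m\ge s+r$, almost all signals can be recovered at cost $O(s^3)$.

   b. The pairs $(n,z)$ with $m<s+r$ form a hard family.

2. For (2) with $s\ge2$, $n\ge4s-1$ and generic sample points:

   a. If $m\ge4s-1$, almost all signals can be recovered, up to phase and duality, at a cost depending only on $s$.

   b. The pairs with $m\le4s-2$ form a hard family.

3. Let $0\le k<s$. Take $m=2s+k$ in (1), or $s\ge2$ and $m=3s-1+k$ in (2). For large $n$ and generic $z$,
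$$c\,n^{s/(k+1)}\le d(n,z)\le C\,n^{s/(k+1)}.$$

For generic $z$ with $m\ge2s$ we have $r=2s$, so the number $3s$ in [1] is optimal. For $m=2s$, the condition in 1a holds only for shifted harmonics. Hence that restriction in [1] is necessary as well.

The result in 3 limits methods of Prony type. Suppose that an $N\times N$ pencil $A(y)-tB(y)$ is affine in $y$, and that for almost all signals it is regular and has the nodes among its eigenvalues. Its determinant is a node equation of degree at most $2N$, so $N\ge c\,n^{s/(k+1)}$. One sample below the threshold, the pencil must already grow linearly with $n$. At the other end, $k=0$ in (1), the order $n^s$ agrees with the classical degree $\binom{n-s}{s}$ of the secant variety of the rational normal curve.

The lower bounds concern exact recovery and do not address iterative approximation. In (1) the nodes range over $\mathbb C$, so prior knowledge that they lie on $\mathbb T$ is not covered. In (2), specially designed sample points are not covered. We also leave open whether $\mathrm{poly}(s)$ cost is possible with between $4s-1$ and $8s-4$ generic magnitudes.

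The proofs replace $\theta_l^n$ by a free variable, a step implicit in the linear systems of [1]. The cost bounds use Ax's theorem [5], in the manner of Risch's structure theorem for elementary functions [6], together with multiplicity estimates [7], [8]. The degree bound borrows Nesterenko's idea that an equation of minimal degree has bounded multiplicity (see [8, Lemma 13]).

### B. Organization

Section II states and derives two results for (1), using two general theorems. Section III applies the same theorems to (2).

## II. Phase-aware Measurements

The first result decides when the cost can be independent of $n$.

---

**R1:** Let $z\in\mathbb C^m$ have distinct entries, with $m\le n$. If $m\ge s+r$, almost all signals can be recovered from (1) at cost $O(s^3)$. The pairs $(n,z)$ with $m<s+r$ form a hard family.

---

The second describes the range below the generic threshold.

---

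**R2:** Let $m=2s+k$ and $n\ge n_0(s)$. For almost all $z\in\mathbb C^m$, problem (1) has $c\,n^{s/(k+1)}\le d(n,z)\le C\,n^{s/(k+1)}$ if $0\le k<s$, and $d(n,z)\le C$ if $k=s$.

---

We first record the standard dimension count (compare [9]). Dimensions in it are real.

**Lemma 1.** *Let $S$ be $\mathbb C$ or $\mathbb T$. Let $f_p$, $p\in\mathcal P$, be a semialgebraic family of functions on $S$, possibly with poles, each with finitely many zeros. For almost all $z\in S^m$, the set of $p$ with $f_p(z_1)=\dots=f_p(z_m)=0$ is finite if $\dim\mathcal P\le\dim S^m$. It is empty if the inequality is strict.*

*Proof.* The set of such pairs $(p,z)$ has finite fibers over $\mathcal P$, so its dimension is at most $\dim\mathcal P$. Project it to $S^m$. ∎

Apply this to the nonzero differences between one Z-transform and all the others, a family of dimension at most $4s$. By Fubini's theorem, $2s+1$ generic samples determine $x$ for almost all signals.

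For both derivations, introduce variables $w\in\mathbb C^s$ and $\lambda$, and put

$$D_l=\frac{1-\lambda w_l}{1-z\theta_l},\qquad G(z,\lambda)=\sum_{l=1}^s g_lD_l,\qquad v(z)=\prod_{l=1}^s(1-z\theta_l),\qquad t_l(z)=\frac{v(z)}{1-z\theta_l}. \tag{3}$$

Then $y_j=G(z_j,z_j^n)$ when $w=\theta^n$ entrywise. For distinct nonzero nodes, the $t_l$ form a basis of the polynomials of degree less than $s$.

### A. Derivation of R1

Put $\lambda_j=z_j^n$, and identify a function of $(z,\lambda)$ with its vector of values at the points $(z_j,\lambda_j)$. Let $U\subseteq\mathbb C^m$ consist of the vectors $\lambda\hat u(z)+\tilde u(z)$ with $\deg\hat u,\deg\tilde u<s$. Then $\dim U=r$.

If $f$ is a polynomial of degree at most $s$, then $1-z\theta_l$ divides $f(z)-f(1/\theta_l)$. Therefore

$$fD_l\equiv f(1/\theta_l)D_l\pmod U. \tag{4}$$

Assume $m\ge s+r$. Since $V(z)^T$ has rank $m$, the vectors $D_l$ with $w_l=\theta_l^n$ span $\mathbb C^m$ as $\theta_l$ varies. So $D_1,\dots,D_s$ are independent modulo $U$ for almost all $\theta$. If also all $g_l\ne0$, then (4) shows that $fy\in U$ exactly when $f$ is a scalar multiple of $v$. This proves the first half of R1, by the linear system of [1].

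---

**R1-Alg:**

1. If $m>3s$, keep any $3s$ samples.
2. Solve $fy\in U$ for a nonzero polynomial $f$ of degree at most $s$.
3. Take the reciprocals of the roots of $f$ as the nodes.
4. Compute $w=\theta^n$ and solve $y=\sum_lg_lD_l$ for $g$.

---

Let $m\ge2s$. Then $r=2s$ for generic $z$, and $r=s$ for shifted harmonics. Conversely, suppose $r=s$. Then $\lambda$ agrees on the samples with a polynomial of some degree $e<s$. If $e\ge1$, then $z^{s-e}\lambda\in U$ agrees with a polynomial of degree exactly $s$, which forces $r>s$. So $\lambda$ is constant.

We turn to the lower bound. A *lifted model* is a list $Y_1,\dots,Y_m$ of rational functions of
$$\xi=(g,\theta,w)\in\mathbb C^a\times\mathbb C^b\times\mathbb C^b$$
and of a parameter vector $\kappa$. They must have a common denominator $Q(\kappa,\theta)$ with $Q(\kappa,0)=1$. The model does not involve $n$.

Call $\kappa$ *blind* if, for every nonzero $(p,q)\in\mathbb Z^b\times\mathbb Z^b$, the functions
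$$Y_1,\ \dots,\ Y_m,\qquad \theta^pw^q=\prod_l\theta_l^{p_l}w_l^{q_l}$$
of $\xi$ are algebraically independent. Equivalently, their Jacobian has rank $m+1$ at some $\xi$. For each $(p,q)$, failure of this condition is a Zariski closed condition on $\kappa$.

**Lemma 2.** *Let $Y_j=G(z_j,\lambda_j)$, with distinct $z_j$ and arbitrary $\lambda_j$. If $m<s+\dim U$, then $\kappa=(z,\lambda)$ is blind.*

*Proof.* Relabel the nodes so that $(p_1,q_1)\ne0$. Put
$$E_l=\operatorname{span}(D_l,\partial_{w_l}D_l),\qquad S=\sum_{l\ge2}\big(E_l+\mathbb C\,\partial_{\theta_l}D_l\big).$$

We first show that $E_1+S=\mathbb C^m$ for generic $\theta,w$. We have $vE_l=\operatorname{span}(t_l,\lambda t_l)$, so $v\sum_lE_l=U$. By (4), $v\,\partial_{\theta_l}D_l=zt_lD_l$ is congruent modulo $U$ to a nonzero multiple of $D_l$.

The vectors $D_l$ span $\mathbb C^m$ as $(\theta_l,w_l)$ varies. This is true even with $w_l=0$, because the functions $1/(1-z_j\theta)$ of $\theta$ are linearly independent. Since $U$ has codimension at most $s-1$, generic $D_2,\dots,D_s$ span $\mathbb C^m/U$. Hence $E_1+S=\mathbb C^m$.

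After rescaling, the Jacobian of $(Y,\log\theta^pw^q)$ has the columns
$$(D_l,\,0),\qquad(\theta_l\partial_{\theta_l}D_l,\ p_l/g_l),\qquad(w_l\partial_{w_l}D_l,\ q_l/g_l).$$
These are polynomial in $w_l$ and $1/g_l$, so it suffices to find rank $m+1$ at special values of those quantities. Take $1/g_1=1$ and $1/g_l=0$ for $l\ge2$. The columns with $l\ge2$ then span $S\times\{0\}$.

If $q_1=0$, the first and third columns for $l=1$ span $E_1\times\{0\}$. The second has last entry $p_1\ne0$, so the rank is $m+1$.

If $q_1\ne0$, put $w_1=0$, so that the third column becomes $(0,q_1)$. The space $\mathbb C^m/S$ has dimension at most two and is spanned by the curve $\theta_1\mapsto D_1$. The coordinates of this curve therefore have a nonzero Wronskian. So $D_1$ and $\partial_{\theta_1}D_1$ span $\mathbb C^m/S$ for generic $\theta_1$, and the rank is again $m+1$. ∎

The next lemma removes branching. It applies to both (1) and (2).

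**Lemma 3.** *Suppose that an algorithm of cost $T$ outputs a node on a non-null set of signals. Then some program of cost $O(T)$, with inputs $y,\bar y$ and without conjugations, has a real-analytic run on a ball of signals. In this run all roots are simple and the output is a fixed $\theta_l$.*

*Proof.* One path outputs one fixed $\theta_l$ on a non-null set. Remove conjugations by computing the conjugate of every number alongside it.

Now go through the instructions in order. A root of a nonzero polynomial is a simple root of one of its derivatives, possibly the zeroth. The order of that derivative is constant on a non-null subset, and we replace the polynomial by that derivative. The total cost remains $O(T)$.

If the earlier numbers are analytic functions of the signal, then the simple roots, or the logarithms, lie on countably many graphs of analytic functions over balls. One graph accounts for a non-null subset, and we restrict to it. At the end, the output is analytic and equals $\theta_l$ on a non-null subset of a ball, hence on the whole ball. ∎

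We now let the exponent be any complex number $\nu$. Fix a lifted model, take local coordinates $(g,\phi)$, and put
$$\theta_l=\theta_l^0e^{\phi_l},\qquad w_l=w_l^0e^{\nu\phi_l},$$
with nonzero constants $\theta_l^0,w_l^0$. A *$\nu$-run* of a program without conjugations assigns to each instruction a holomorphic germ at a point $(g^0,0)$ where $Q\ne0$. The inputs are the $Y_j$, and all roots are simple. For exponentials and logarithms, we weaken $\beta=e^\alpha$ to the requirement that $d\beta=\beta\,d\alpha$ and that $\beta$ does not vanish.

We use Ax's theorem [5, Theorem 3] in the following form. Let $\alpha_1,\dots,\alpha_N$ and nonzero $\beta_1,\dots,\beta_N$ be meromorphic germs with $d\beta_i=\beta_i\,d\alpha_i$. If the $\alpha_i$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\alpha,\beta)\ge N+\operatorname{rank}(d\alpha_1,\dots,d\alpha_N).$$

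**Lemma 4.** *If $\kappa$ is blind and $\nu\notin\mathbb Q$, no $\nu$-run outputs a node.*

*Proof.* The vectors $p+\nu q$ are distinct for distinct integer pairs $(p,q)$. Exponentials with distinct exponents are linearly independent over the polynomials. Hence $g,\phi,\theta,w$ are algebraically independent, and they generate a field $B$ of transcendence degree $a+3b$.

Put $A_0=\mathbb C(Y)\subseteq\mathbb C(g,\theta,w)$. By this independence and by blindness,

$$(p+\nu q)\cdot\phi\ \text{ and }\ \theta^pw^q\ \text{ are transcendental over }A_0\ \text{ whenever }(p,q)\ne0. \tag{5}$$

Go through the run, and record each result $f_i$ that is transcendental over $A_{i-1}=A_0(f_1,\dots,f_{i-1})$. Such a result comes from an exponential or a logarithm. So it is one member of a pair $(\alpha_i,\beta_i)$ with $d\beta_i=\beta_i\,d\alpha_i$, and the other member is algebraic over $A_{i-1}$.

We claim that $f_1,\dots,f_i$ are algebraically independent over $B$ for every $i$. The claim for $i$ implies that

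$$\text{every element of }B\text{ that is algebraic over }A_i\text{ is algebraic over }A_0. \tag{6}$$

The output is algebraic over the last $A_i$. By (5) and (6) it is not a node, so the claim proves the lemma.

Let $i$ be the first index at which the claim fails. Then $B(\alpha_1,\beta_1,\dots,\alpha_i,\beta_i)$ has transcendence degree $a+3b+i-1$. Consider the $2b+i$ pairs
$$(\phi_l,\theta_l),\qquad(\nu\phi_l,w_l),\qquad(\alpha_j,\beta_j)\quad(j\le i).$$

Suppose that their first members are $\mathbb Q$-linearly independent modulo constants, and let $\rho$ be the rank of their differentials. By Ax's theorem, the pairs generate a field of transcendence degree at least $2b+i+\rho$. Since $dg$ and $d\phi$ span all differentials, some $a+b-\rho$ coordinates of $g$ have differentials that are independent modulo those of this field. These coordinates are algebraically independent over it. The total is at least $a+3b+i$, a contradiction.

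So there are integers $p_l,q_l,k_j$, not all zero, such that

$$(p+\nu q)\cdot\phi+\sum_{j\le i}k_j\alpha_j\in\mathbb C,\qquad\text{and hence}\qquad\theta^pw^q\prod_{j\le i}\beta_j^{k_j}\in\mathbb C\setminus\{0\}. \tag{7}$$

By (5), some $k_j$ is nonzero. Take the largest such $j$. If $(p,q)=0$, then (7) makes both $\alpha_j$ and $\beta_j$ algebraic over $A_{j-1}$, contrary to the choice of $f_j$.

Otherwise, recall that one of $\alpha_j,\beta_j$ is algebraic over $A_{j-1}$. By (7), so is one of the two functions in (5). This contradicts (6) for $j-1$. ∎

Lemma 4 fails for positive integer exponents, where the problem is algebraic. The next theorem shows that a bounded cost allows only a few such exponents.

**Theorem 1.** *Fix a lifted model and let $T\ge2$. At most $T^{O(T^2)}$ numbers $\nu$ admit a blind $\kappa$ and a $\nu$-run of cost at most $T$ that outputs a node. The implied constant depends only on the model.*

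*Proof.* Apart from the values of their constants, there are $T^{O(T)}$ programs. Fix one of them, and fix the index $l$ of the node.

Define the *state* $\sigma\in\mathbb C^N$, with $N=O(T)$, to consist of $\nu,\kappa,\xi$, all numbers of the run, and certain reciprocals. These are the reciprocals of $Q$, of every $\theta_i$ and $w_i$, of every $\beta$, and of the derivative of each polynomial at its chosen root.

The algebraic instructions and the identities for the reciprocals define an algebraic set $\mathcal V$ by equations of degree $O(T)$. Each $\sigma\in\mathcal V$ is the initial value of exactly one $\nu$-run. Indeed, roots are continued by the implicit function theorem, and exponentials and logarithms by $\beta/\beta^0=e^{\alpha-\alpha^0}$.

By the chain rule, the partial derivatives of the state with respect to $(g,\phi)$ are polynomials of degree $O(T)$ in the state. So along a line of direction $\omega\ne0$, the run is a trajectory of a polynomial vector field $\Delta_\omega$ of degree $O(T)$. This field does not vanish at $\sigma$, since it moves $g$ or $\theta$.

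We apply the following multiplicity estimate ([8, Theorem 2], improving [7]). Restrict a polynomial of degree $d$ to a nonsingular trajectory of a vector field of degree $\delta$ in $\mathbb C^N$. Then it either vanishes identically or vanishes to order at most $2^{N+1}(d+(N-1)\delta)^N$.

Thus the output $f$ equals $\theta_l$ identically exactly when $\Delta_\omega^k(f-\theta_l)$ vanishes at $\sigma$ for all $\omega$ and all $k$ up to a bound $T^{O(T)}$. The successful states therefore form an algebraic set $\Sigma$, defined by equations of degree $T^{O(T)}$. An algebraic set in $\mathbb C^N$ defined in degree at most $D$ has at most $D^N$ irreducible components [10]. So $\Sigma$ has at most $T^{O(T^2)}$ components.

Consider a component that contains a state with blind $\kappa$. Its states with non-blind $\kappa$ lie in countably many proper closed subsets. If $\nu$ were nonconstant on the component, the same would be true of its states with rational $\nu$. An irreducible complex variety is not a countable union of proper closed subsets. Some successful state would then have blind $\kappa$ and $\nu\notin\mathbb Q$, contrary to Lemma 4. Hence each such component carries a single value of $\nu$. ∎

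To finish R1, take a pair $(n,z)$ with $m<s+r$ and the run given by Lemma 3. Extend it holomorphically by treating $\bar g,\bar\theta$ as independent variables. The result is an $n$-run for the model made of two copies of (3), with parameters $(z,z^n)$ and $(\bar z,\bar z^n)$.

Both parameters are blind by Lemma 2. The two copies use disjoint variables, so a linear relation between the differentials splits into one relation for each copy. Hence the joint parameter is blind. Theorem 1, applied for each $m<3s$, completes the derivation.

### B. Derivation of R2

We work in a setting that also covers (2). Let $\xi=(g,\theta,w)\in\mathbb C^\ell$, with $\theta,w\in\mathbb C^s$ and $\ell\le4s$. Let $F(z;\xi)$ be a function, possibly depending on $n$, with two properties:

- $v(z)^2F$ is a polynomial, of degree at most $C$ in $\xi$.
- At some $\xi$, the $\ell$ partial derivatives $\partial F/\partial\xi_i$ are linearly independent functions of $z$.

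The data are $Y_j=F(z_j;\xi)$, restricted to the variety $\mathcal L=\{w=\theta^n\}$ of dimension $\ell-s$. In this setting a node equation is a polynomial $P$ such that $P(Y,\theta_1)$ vanishes on $\mathcal L$ and $P(Y,\cdot)$ does not. In our applications the nodes play symmetric roles, so this agrees with the earlier definition.

**Theorem 2.** *Let $m=\ell-s+k$ and $n\ge n_0(s)$. For almost all $z\in\mathbb C^m$, and for almost all $z\in\mathbb T^m$, the least degree of a node equation lies between $c\,n^{s/(k+1)}$ and $C\,n^{s/(k+1)}$ if $0\le k<s$. It is at most $C$ if $k=s$.*

The idea is to differentiate an equation with respect to the sample points, until the resulting equations have a component that no longer depends on those points.

Treat $z_1,\dots,z_\ell$ as indeterminates, and let $K$ be the algebraic closure of $\mathbb C(z_1,\dots,z_\ell)$. Put
$$Q=\prod_{j\le\ell}v(z_j)^2,\qquad R=K[\xi,1/Q],\qquad Y^*=(Y_1,\dots,Y_\ell).$$
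Varieties in $\xi$ are taken inside $\{Q\ne0\}$. The derivations $\partial_j=\partial/\partial z_j$ extend to $R$, with $\partial_j\xi=0$.

A nonzero polynomial in $\xi$ of degree less than $n$ does not vanish on $\mathcal L$, because its monomials stay distinct when $w=\theta^n$. The Jacobian determinant of $Y^*$ is nonzero by the second property of $F$, and its numerator has bounded degree. Moreover, for $P\ne0$ of degree $d$, the polynomial $Q^dP(Y^*)$ is nonzero and has degree at most $Cd$. So for large $n$,

$$\det\frac{\partial Y^*}{\partial\xi}\not\equiv0\ \text{ on }\mathcal L,\qquad\text{and }Y^*(\mathcal L)\text{ lies in no hypersurface of degree less than }cn. \tag{8}$$

By Chardin's bound [11], the polynomials of degree at most $d$ on an irreducible variety $W$ of dimension $b$ form a space of dimension at most $\deg W\binom{d+b}{b}$. Comparing with the space of all polynomials gives

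$$\deg W\ge(d/M)^{M-b}\quad\text{if }W\subseteq K^M\text{ lies in no hypersurface of degree less than }d. \tag{9}$$

Now fix $M\le\ell$, and let $\pi$ be either $(Y_1,\dots,Y_{M-1},\theta_1)$ or $(Y_1,\dots,Y_M)$. Suppose that a nonzero polynomial $P$ over $K$ vanishes on $\pi(\mathcal L)$, and choose it of least degree $d$.

For $h\ge1$, let $\mathfrak a_h\subseteq R$ be the ideal generated by the derivatives of $P(\pi)$ of order at most $h$ in $z_1,\dots,z_\ell$. These all vanish on $\mathcal L$, since the equations of $\mathcal L$ do not involve $z$.

**Lemma 5.** *Let $Z\supseteq\mathcal L$ be an irreducible component of the zero set of $\mathfrak a_h$, with prime ideal $\mathfrak q$. Let $L$ be the length of $R_{\mathfrak q}/\mathfrak a_hR_{\mathfrak q}$, and let $b=\dim\pi(Z)$. Take a transcendence basis of $K(Z)$ made of $b$ linear forms in $\pi$ and some coordinates of $\xi$. Let $K'$ be the field it generates over $K$, and put $e=[K(Z):K']$. Then*
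$$Le\le C_h\,d^{M-b}\qquad\text{and}\qquad L\le L_h,$$
*where the integers $C_h$ and $L_h$ depend only on $s$ and $h$.*

*Proof.* Add variables $\eta\in K^M$ and the equations $Q\eta=Q\pi$. By the chain rule, each generator of $\mathfrak a_h$, multiplied by $Q^{2h}$, can be written as a polynomial of degree at most $d$ in $\eta$ and at most $Ch$ in $\xi$.

Make a linear change of $\eta$ and regard the basis variables as parameters. There remain $N_1=M-b$ unknowns from $\eta$ and $N_2\le\ell$ unknowns from $\xi$. Over the algebraic closure of $K'$, the component $Z$ gives $e$ isolated solutions, each of multiplicity $L$.

Replace the equations by $N_1+N_2$ generic linear combinations. These solutions stay isolated, and their multiplicities do not decrease. The bihomogeneous Bézout theorem [12] bounds the number of isolated solutions, counted with multiplicity, by
$$\binom{N_1+N_2}{N_1}d^{N_1}(Ch)^{N_2}.$$
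This is the first inequality.

For the second, choose the linear forms generically, and let $W$ be the closure of $\pi(Z)$. Then $e\ge\deg W$. Since $W\supseteq\pi(\mathcal L)$ and $d$ is minimal, (9) gives $e\ge(d/M)^{M-b}$. Hence $L\le C_hM^M$. ∎

**Lemma 6.** *For some $h\le C$, the zero set of $\mathfrak a_h$ has a component $Z\supseteq\mathcal L$ that is defined over $\mathbb C$.*

*Proof.* Put $h_0=1$ and $h_{i+1}=h_i+L_{h_i}$. The largest dimension of a component containing $\mathcal L$ does not increase with $h$, and it lies between $\ell-s$ and $\ell$. So it is the same at $h_i$ and $h_{i+1}$ for some $i\le s$. A component $Z\supseteq\mathcal L$ of this dimension for $h_{i+1}$ is then also a component for $h_i$. Let $\mathfrak q$ and $L$ be as in Lemma 5, with $h=h_i$.

Let $f\in\mathfrak q$. Then $uf^L\in\mathfrak a_{h_i}$ for some $u\notin\mathfrak q$. Applying $\partial_j^L$ gives
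$$L!\,u\,(\partial_jf)^L\in\mathfrak a_{h_{i+1}}+(f)\subseteq\mathfrak q,$$
so $\partial_jf\in\mathfrak q$.

Now let $f$ belong to a reduced Gröbner basis of $\mathfrak q\cap K[\xi]$. Then $\partial_jf$ lies in this ideal and contains no monomial of its initial ideal, so $\partial_jf=0$. This holds for all $j$, and hence the coefficients of $f$ lie in $\mathbb C$. ∎

**Lemma 7.** *For large $n$, the existence of $P$ implies $M>\ell-s$ and $d\ge c\,n^{s/(M-\ell+s)}$.*

*Proof.* Take $Z$ from Lemma 6, and put $\delta=\dim Z\ge\ell-s$. By (8), $K(Z)$ is algebraic over the field generated by $Y^*$.

Since $Z$ is defined over $\mathbb C$, every permutation of $z_1,\dots,z_\ell$ extends to an automorphism of $K(Z)$ that preserves $K$, fixes $\xi$ and permutes the $Y_j$. Therefore any $\delta$ of the $Y_j$ form a transcendence basis. Moreover, $K(Z)$ has the same degree $e$ over each of these bases.

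We claim that $\delta<M$. Otherwise $Y_1,\dots,Y_M$ are algebraically independent on $Z$. Since $P(\pi)=0$ on $Z$, the last coordinate of $\pi$ must be $\theta_1$, and $\theta_1$ is algebraic over $K(Y_1,\dots,Y_{M-1})$. By symmetry, $d\theta_1$ lies in the span of every $M-1$ of the independent differentials $dY_1,\dots,dY_M$. So $d\theta_1=0$ on $Z$, although $\theta_1$ is not constant on $\mathcal L$. This proves the claim, and with it $M>\ell-s$.

Lemma 5 now applies to the basis $Y_1,\dots,Y_\delta$, and gives $e\le Cd^{M-\delta}$.

Let $W^*\subseteq K^\ell$ be the closure of $Y^*(Z)$. Its projections to $\delta$ coordinates all have degree at most $e$. These degrees are the multidegrees of its closure in $(\mathbb P^1)^\ell$. A generic affine hyperplane has multidegree $(1,\dots,1)$, so $\deg W^*\le\delta!\binom{\ell}{\delta}e$. On the other hand, (8) and (9) give $\deg W^*\ge(cn/\ell)^{\ell-\delta}$. Hence
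$$d\ge c\,n^{(\ell-\delta)/(M-\delta)}.$$
Since $M\le\ell$, the exponent is nondecreasing in $\delta$. Its value at $\delta=\ell-s$ is the one stated. ∎

*Proof of Theorem 2.* For a fixed degree, the condition that $P(\pi)$ vanishes on $\mathcal L$ is a linear system in the coefficients of $P$, with entries polynomial in $z$. If it has only the zero solution over $K$, the same holds for all $z$ outside a proper algebraic set. Such a set is null in both $\mathbb C^m$ and $\mathbb T^m$. So Lemma 7 holds for almost all $z$. With $\pi=(Y_1,\dots,Y_m,\theta_1)$, it gives the lower bound.

For the upper bound, let $P(y,t)$ have degree at most $d$. After clearing a common denominator, $P(Y,\theta_1)$ restricted to $\mathcal L$ is a polynomial of degree at most $Cd$ in $g$ and at most $Cnd$ in $\theta$. Such polynomials form a space of dimension at most $Cn^sd^{\ell-s}$. The polynomial $P$ has more than $d^{m+1}/(m+1)!$ coefficients. So some nonzero $P$ of degree at most $Cn^{s/(k+1)}$ has $P(Y,\theta_1)=0$ on $\mathcal L$.

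Take a nonzero coefficient of $P$ with respect to $t$. If it vanished on $(Y_1,\dots,Y_m)(\mathcal L)$, then Lemma 7 with $M=m$ would force $k>0$ and degree at least $c\,n^{s/k}$. This is impossible for large $n$, so $P$ is a node equation.

If $k=s$, make the same count with $w$ left free. The target space has dimension at most $Cd^\ell$, which gives $P\ne0$ of bounded degree. By (8), it is a node equation. ∎

For R2, take $F=G(z,z^n)$ and $\ell=3s$, at a point with distinct nonzero nodes and nonzero amplitudes. Let a dot denote a directional derivative in $\xi$, and suppose that $\dot G(z,z^n)=0$.

The polynomial $v^2\dot G(z,\lambda)$ has degree at most $2s-1$ in $z$. For $n\ge2s$, it follows that $\dot G(z,\lambda)=0$ identically. The double poles give $\dot\theta=0$. The simple poles then give $\dot g_l(1-\lambda w_l)=\lambda g_l\dot w_l$, so $\dot g=\dot w=0$. Thus Theorem 2 applies and yields R2.

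## III. Phase-less Measurements

In this section $s\ge2$, $n\ge4s-1$, and signals lie in $\mathbb C^s\times\mathbb T^s$. The counterparts of R1 and R2 are as follows.

---

**R3:** If $m\ge4s-1$, then for almost all $z\in\mathbb T^m$, almost all signals can be recovered from (2), up to a global phase and duality, at a cost depending only on $s$. If $m\le4s-2$, there are null sets $\mathcal N_n\subset\mathbb T^m$ such that the pairs $(n,z)$ with $z\notin\mathcal N_n$ form a hard family.

---

**R4:** Let $m=3s-1+k$ and $n\ge n_0(s)$. For almost all $z\in\mathbb T^m$, problem (2) has $c\,n^{s/(k+1)}\le d(n,z)\le C\,n^{s/(k+1)}$ if $0\le k<s$, and $d(n,z)\le C$ if $k=s$.

---

Put $H=\sum_lh_lD_l$. If $z,\lambda,\theta_l,w_l\in\mathbb T$ and $h_l=\bar g_l\theta_l/w_l$, then $\bar G=(z/\lambda)H$. With $w=\theta^n$, the vector $h$ is the dual of $g$, and

$$z_j^{n-1}y_j=(GH)(z_j,z_j^n). \tag{10}$$

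Write $\theta_l=e^{i\omega_l}$, and let $\operatorname{Re}g$, $\operatorname{Im}g$ and $\omega$ take complex values. Then $(g,h,\theta)$ are local coordinates on $\mathbb C^{3s}$. So real-analytic functions of the signal, and identities between them, extend to holomorphic ones in the independent variables $g,h,\theta$.

Call $(g,h,\theta,w)$ *regular* if:

- all its entries are nonzero and the nodes are distinct;
- $vG$ and $vH$ are non-proportional irreducible polynomials, of degree $s-1$ in $z$ and degree 1 in $\lambda$.

Parts (a) and (b) below are essentially in [1].

**Lemma 8.** *(a) Almost every signal gives a regular point.*

*(b) Suppose that a regular point and a second, primed point satisfy $GH=G'H'$ on $\lambda=z^n$. Then they have the same nodes, and $G'$ is a scalar multiple of $G$ or of $H$.*

*(c) At a regular point, the differential of $(g,h,\theta,w)\mapsto(GH)(z,z^n)$ has kernel $\mathbb C\,(g,-h,0,0)$.*

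*Proof.* (a) For almost all $\theta$, the nodes are distinct and the $w_l$ are not all equal. We have
$$vG=\sum_lg_lt_l-\lambda\sum_lg_lw_lt_l .$$
A common zero of the two sums at a root of $v$ forces some $g_l=0$. A common zero at any other given point imposes two independent linear conditions on $g$. So the sums are coprime for all $g$ outside a set of complex dimension at most $s-1$.

Hence $vG$ is irreducible and has the stated degrees for almost all $g$. The same holds for $vH$, since $g\mapsto h$ is a real-linear bijection. Finally, $h_1/g_1\ne h_2/g_2$ almost everywhere.

(b) The polynomial $(vv')^2(GH-G'H')$ has degree at most $4s-2<n$ in $z$, so it vanishes identically in $(z,\lambda)$. Comparing poles gives $v'=v$. Both $vG'$ and $vH'$ have degree at most one in $\lambda$, so unique factorization of $vG\cdot vH$ gives the claim.

(c) Suppose that $\dot GH+G\dot H=0$ on $\lambda=z^n$. Multiplied by $v^3$, the left side has degree at most $3s-2<n$ in $z$, so it vanishes identically. Its triple poles give $\dot\theta=0$. Then
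$$v\dot G\cdot vH=-vG\cdot v\dot H$$
is an identity of polynomials. Irreducibility and a comparison of degrees give $\dot G=\gamma G$ and $\dot H=-\gamma H$ for a constant $\gamma$. The residues now give $\dot g=\gamma g$, $\dot h=-\gamma h$ and $\dot w=0$. ∎

### A. Derivation of R3

Let $m\le4s-2$, and consider the lifted model $Y_j=(GH)(z_j,\lambda_j)$, with amplitude vector $(g,h)$. Fix a regular point. By Lemma 8(c), the differentials of $(GH)(z,z^n)$ at this point span a space of dimension $4s-1$ as $z$ varies.

Given $(p,q)\ne0$, we can therefore choose $m$ of these differentials that are independent together with $d(\theta^pw^q)$. A suitable Jacobian minor is then a nonzero rational function of $z_1,\dots,z_m$. It vanishes only on a null subset of $\mathbb T^m$.

There are countably many pairs $(p,q)$, so $(z,z^n)$ is blind for all $z$ outside a null set $\mathcal N_n$. By Lemma 3 and (10), a successful algorithm of cost $T$ gives an $n$-run of cost $O(T)$ for this model. Theorem 1 proves the lower bound.

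For the upper bound we may assume $m=4s-1$. Let $\mathcal P$ be the set of $(g,\theta,w)\in\mathbb C^s\times\mathbb T^s\times\mathbb T^s$ with $g_1>0$. It has dimension $4s-1$, and its subset $w=\theta^n$ has dimension $3s-1$. Say that a point of $\mathcal P$ *fits* if $v(z_j)\ne0$ and $|G(z_j,z_j^n)|^2=y_j$ for all $j$.

Fix a regular true signal. By Lemma 8(b), the points of $\mathcal P$ that give the true function $|G(z,z^n)|^2$ on $\mathbb T$ have the true nodes. Their amplitudes are the true ones or their dual, up to phase.

Apply Lemma 1 to the remaining points. For almost all $z$, only finitely many of them fit, and none of those has $w=\theta^n$. By Fubini's theorem, for almost all $z$ this holds for almost all signals. The following algorithm is therefore correct.

---

**R3-Alg:**

1. List the finitely many node vectors $\theta$ of the points of $\mathcal P$ that fit.
2. For each of them compute $w=\theta^n$, and decide whether some $(g,\theta,w)\in\mathcal P$ fits.
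3. For one $\theta$ that passes, output $\theta$ and the at most two vectors $g$ that fit.

---

Each set used here is defined by a first-order formula over the reals that depends only on $s$. Its parameters are $y$, the constants $z_j$ and $z_j^n$, and numbers already computed.

By the Tarski–Seidenberg theorem [13], the projection of such a set to any real coordinate is described by sign conditions on a fixed finite list of polynomials. When the set is finite, every value of that coordinate is a root of one of these polynomials that is nonzero for the given parameters. Otherwise the projection would contain an interval. Root finding and sign tests thus carry out all three steps at a cost depending only on $s$.

### B. Derivation of R4

The product $GH$ is unchanged by $(g,h)\mapsto(\gamma g,h/\gamma)$, so we may normalize $h_1=1$. Then $F=(GH)(z,z^n)$ has $\ell=4s-1$ parameters, and $v^2F$ has bounded degree in them. Its partial derivatives are independent by Lemma 8(c).

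By (10) and the holomorphic extension described after it, the node equations for (2) are those of $F$, up to a rescaling of the $y_j$. Theorem 2 with $\ell-s=3s-1$ gives R4.
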